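Claude

*Autonomous unpublished manuscript*

COMPUTER SCIENCE

# A Local Growth Bound for Transductive Learning That Does Not Depend on the Number of Objects

Binary classification is considered on a finite set of $L$ objects. The objects, but not their outputs, are known in advance, and the target belongs to a family of VC-dimension at most $h$. A correct learning method is constructed that generates, on all training subsets together, at most $(8m+15h)^{33h}$ algorithms making at most $m$ errors. This bound does not involve $L$, and the power of $m$ in it cannot be made smaller than $h-1$. It gives performance bounds for an arbitrary distribution of partitions into training and testing sets, with no symmetry or independence. A second method has cross-validation error of the optimal order $h/l$ whenever the training sets, of length $l\le L/2$, form a design of strength $8h$.

We use the combinatorial setting of Vorontsov [1] with two classes. Let $X^L$ be a set of $L$ objects. An algorithm is identified with the binary vector of its outputs on $X^L$. Let $D(a,b)$ be the set of objects on which algorithms $a$ and $b$ differ, and let $\rho(a,b)=|D(a,b)|$.

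Fix a family $A$ whose VC-dimension on $X^L$ is at most $h$, where $h\ge1$. Fix also an ordering of $A$, to which the word "first" will refer. The target $y$ belongs to $A$, and $\rho(a,y)$ is the number of errors of $a$. By Sauer's lemma [2], for $u\ge h$ the algorithms of $A$ have at most
$$\Phi(u)=(eu/h)^h$$
restrictions to any set of at most $u$ objects. The letter $C$ denotes absolute constants, not always the same.

**Definition 1.** A *training set* is a subset $S\subseteq X^L$ together with the outputs of the target on it. An algorithm is *correct on $S$* if it makes no errors there. The set of all such algorithms in $A$ is denoted by $V(S)$. A *learning method* $\mu$ assigns to each training set an algorithm $\mu(S)$, which need not belong to $A$. The method is *correct* if $\mu(S)$ is always correct on $S$.

A method may depend on $A$ and $X^L$. It is therefore transductive: it sees the testing objects, but not their outputs.

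**Definition 2.** A *partition scheme* is any probability distribution of $S$. It may depend on the target and is not known to the method. Its *combinatorial factor* $\Gamma(m)$ is the largest probability with which $S$ misses a fixed set of at least $m$ objects; $\Gamma(m)=0$ for $m>L$. The performance of a method is measured by
$$Q_m(\mu,y)=\mathrm P\{\rho(\mu(S),y)\ge m\}.$$

Complete cross-validation is the scheme that is uniform on the subsets of length $l$. With $k=L-l$ and integer $m$, it has
$$\Gamma(m)=\binom{L-m}{l}\Big/\binom Ll\le (k/L)^m .$$
For a correct method, the functionals of [1] are $Q_\varepsilon^{l,k}=Q_{\lfloor\varepsilon k\rfloor+1}$ and $Q_c^{l,k}=\mathrm E\rho(\mu(S),y)/k$.

**Definition 3.** The *local growth profile* $\Delta_m(\mu,y)$ is the number of distinct algorithms with at most $m$ errors that $\mu$ generates for the target $y$, as $S$ runs over all subsets of $X^L$.

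A correct method can generate an algorithm only if $S$ misses all its errors. Hence, for every scheme,
$$Q_m(\mu,y)\le\sum_{n\ge m}\Delta_n(\mu,y)\,\Gamma(n).\tag{1}$$

The bound of [1] multiplies the combinatorial factor by the size of the whole local family. Grouping the algorithms by their number of errors, as in (1), accounts for the splitting effect studied in [3]. The question is how much localization can be guaranteed. For a method with values in $A$, Sauer's lemma gives only $\Delta_m\le\Phi(L)$. For $l=k$, this leads to a bound of order $h\ln(eL/h)$ on the number of errors.

The known general ways to remove this logarithm rely on the symmetry of sampling. They include the one-inclusion method [4], Hanneke's majority vote [5], and the recent $O(h)$ bound on the information in the error vector [6]. These results concern typical partitions, and the known optimal methods can lose their optimality even when correctly labeled objects are added to the training set [7].

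A count over all training sets is provided by the Clarkson–Shor argument [8]. It applies when the output is determined by a few training objects and does not change as correctly classified objects are added. Such a method is a stable compression scheme [9]. However, the conjecture that stable schemes of size $O(h)$ always exist has been refuted [10], and the general bound of [11] grows with the Littlestone dimension. We show that, in the transductive setting, a count of the same polynomial form holds for every family.

**Theorem 1.** *For every $X^L$ and every family $A$ of VC-dimension at most $h$, there is a correct transductive method $\mu$ such that, for all $y\in A$ and $m\ge0$,*
$$\Delta_m(\mu,y)\le(8m+15h)^{33h}.\tag{2}$$

**Corollary 1.** *For this method, every $y\in A$, and every partition scheme,*
$$Q_m(\mu,y)\le\sum_{n\ge m}(8n+15h)^{33h}\,\Gamma(n).\tag{3}$$

Thus, the scheme enters only through the probability of missing one fixed set. This quantity cannot be avoided. Consider a scheme that does not depend on the target, and two algorithms that differ exactly on a set attaining $\Gamma(2m)$. Whenever $S$ misses this set, any method makes at least $m$ errors for one of the two targets. So $Q_m\ge\Gamma(2m)/2$ for one of them.

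**Corollary 2.** *If $\Gamma(n)\le2^{-n}$ for all $n$, then $Q_m(\mu,y)\le4\cdot2^{-m/2}$ for all $y\in A$ and $m\ge Ch\ln(2h)$.*

Indeed, $(8n+15h)^{33h}\le2^{n/2}$ in this range. The assumption holds for complete cross-validation with $l\ge k$. It also holds when the objects are examined in a fixed order and each is put into $S$ with conditional probability at least $1/2$ given the earlier decisions. These probabilities may be chosen adversarially.

The proof of Theorem 1 has three steps. First, each algorithm close to $A$ is assigned a center, so that a ball around any target produces few centers. Second, a center is made correct in one of a few ways. Third, this operation is repeated at decreasing radii.

We need the following theorem of Haussler, Littlestone, and Warmuth [4]. For $T\subseteq X^L$, form a graph whose vertices are the restrictions of $A$ to $T$, joining two of them if they differ on exactly one object. Then the edges can be oriented so that at most $h$ of them leave each vertex. We apply it to a random subset, as Haussler did in [12].

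**Lemma 1.** *For each integer $m\ge1$, there are sets $U_m(a)\subseteq X^L$, $a\in A$, such that $|U_m(a)|\le6hm$ and*
$$D(a,b)\subseteq U_m(a)\cup U_m(b)\quad\text{whenever }a,b\in A,\ \rho(a,b)\le m.$$

**Proof.** Fix an orientation for every $T$. Let $T$ contain each object independently with probability $1/m$. Let $\pi_a(x)$ be the conditional probability, given $x\in T$, that an edge changing the output at $x$ leaves the restriction of $a$. The expected number of edges leaving this restriction is $\frac1m\sum_x\pi_a(x)$. Therefore, $\sum_x\pi_a(x)\le hm$, and the set
$$U_m(a)=\{x:\pi_a(x)\ge1/(2e)\}$$
has at most $2ehm\le6hm$ elements.

Let $\rho(a,b)\le m$ and $x\in D(a,b)$. Given $x\in T$, the set $T$ contains no other object of $D(a,b)$ with probability at least $(1-1/m)^{m-1}\ge1/e$ (with probability one if $m=1$). In that case, the restrictions of $a$ and $b$ are joined by an edge, which leaves one of them. Hence $\pi_a(x)+\pi_b(x)\ge1/e$. ∎

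The next two lemmas count algorithms by a device used by Steinke and Zakynthinou [13]. If a condition depends only on the type of an algorithm, then the first algorithm satisfying it is the first of its type.

**Lemma 2.** *For each integer $m\ge1$, one can assign a center $c(g)\in A$ to every algorithm $g$ within distance $m$ of $A$ so that the following holds for each $y\in A$. As $g$ runs over the algorithms with $\rho(g,y)\le m$, the center takes at most $(12hm+1)\Phi(12hm)$ values, all within distance $24hm$ of $y$.*

**Proof.** Write $U=U_{2m}$, $u=12hm$, and $B=\{a\in A:\rho(a,g)\le m\}$. Define an algorithm $z_g$ as follows. If $x\notin U(a)$ for some $a\in B$, put $z_g(x)=a(x)$. Otherwise, put $z_g(x)=0$. The definition is unambiguous by Lemma 1, because any two members of $B$ are within distance $2m$. By construction,
$$D(z_g,a)\subseteq U(a)\quad\text{for every }a\in B.\tag{4}$$

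Let $c(g)$ be the first $b\in A$ with $\rho(b,z_g)\le u$. It exists, since every member of $B$ satisfies this inequality.

Fix $y\in A$ and let $\rho(g,y)\le m$. Then $y\in B$, so $\rho(y,c(g))\le2u$. By (4), every $b\in A$ satisfies
$$\rho(b,z_g)=|D(b,z_g)\cap U(y)|+|D(b,y)\setminus U(y)|.$$
Define the type of $b$ to be its restriction to $U(y)$ together with the integer $|D(b,y)\setminus U(y)|$. The type does not depend on $g$, and algorithms of the same type are equally distant from $z_g$. Thus, $c(g)$ is the first algorithm of its type. The integer in this type is at most $u$, so there are at most $(u+1)\Phi(u)$ possibilities. ∎

Call a pair $(g,S)$ *$m$-admissible* if $g$ is correct on $S$ and lies within distance $m$ of some member of $V(S)$. The algorithm $g$ need not belong to $A$. Put $K(m)=(68m)^{4h}$.

**Lemma 3.** *To every $m$-admissible pair one can assign an algorithm $\tau_m(g,S)$, correct on $S$, with the following properties:*

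(a) *$\rho(g,\tau_m(g,S))\le49hm$;*

(b) *for fixed $g$, it takes at most $K(m)$ values;*

(c) *for fixed $y\in A$, it takes at most $K(m)$ values on all admissible pairs with $y\in V(S)$ and $\rho(g,y)\le m$.*

**Proof.** Let $c=c(g)$. By Lemma 2, some member of $V(S)$ is within distance $m$ of $g$ and within distance $24hm$ of $c$. In particular, $\rho(g,c)\le25hm$.

Let $b$ be the first algorithm of $A$ that lies within distance $24hm$ of $c$ and is correct on those objects of $S$ where $c$ errs. The member of $V(S)$ just mentioned shows that $b$ exists. Let $a$ be the first member of $V(S)$. Define $\tau_m(g,S)$ to equal $a$ on $D(b,c)$ and $c$ elsewhere. This is a vote of three algorithms, as in Schapire's construction [14].

Every error of $c$ on $S$ lies in $D(b,c)$, so the result is correct on $S$. It is within distance $24hm$ of $c$, which proves (a).

Now fix $c$ and any algorithm $f$ with $\rho(f,c)\le25hm$. Consider all training sets on which $f$ is correct. The errors of $c$ on such a set lie in $D(f,c)$. Hence $b$ is the first algorithm of $A$ within distance $24hm$ of $c$ that has its restriction to $D(f,c)$. This leaves at most $\Phi(25hm)$ choices of $b$. For each of them, there are at most $\Phi(24hm)$ restrictions of $a$ to $D(b,c)$. In total, there are at most $\Phi(25hm)^2$ results.

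For (b), take $f=g$. For (c), take $f=y$ and multiply by the number of centers in Lemma 2. Both bounds follow, since neither $\Phi(25hm)$ nor $12hm+1$ exceeds $(68m)^h$. ∎

Property (c) discards the history of $g$ when the target is near $g$. Property (b) controls the count when the target is far. A difficulty remains: a long move may bring the algorithm close to a target that was far. Such a move reveals a large set missed by $S$, and the next lemma uses this set to keep the output away from every target.

**Lemma 4.** *If $n=\rho(g,g')\ge100h$, there is an algorithm $\omega(g,g')$ that equals $g$ outside $D(g,g')$ and is at distance greater than $n/4$ from every member of $A$.*

**Proof.** Choose the outputs on $D(g,g')$ uniformly at random. By Hoeffding's inequality [15], they are within distance $n/4$ of a given vector with probability at most $e^{-n/8}$. It remains to note that $\Phi(n)e^{-n/8}<1$ for $n\ge100h$. ∎

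Fix one such algorithm for each pair. If $g$ and $g'$ are correct on $S$, then $S$ misses $D(g,g')$, so $\omega(g,g')$ is correct on $S$ as well.

**Proof of Theorem 1.** Choose radii $m_0>m_1>\dots>m_J$ with
$$m_J=200h,\qquad m_j=m_{j+1}^2,\qquad m_0>2L.$$
Given $S$, let $g_0$ be the first member of $V(S)$. At stage $j=0,1,\dots,J$, the method acts as follows.

1. If no member of $V(S)$ is within distance $m_j$ of $g_j$, it stops and outputs $g_j$.
2. Otherwise, it computes $g_{j+1}=\tau_{m_j}(g_j,S)$. If $\rho(g_j,g_{j+1})\ge m_j/2$, it stops and outputs $\omega(g_j,g_{j+1})$.
3. Otherwise, the stage is *completed*. The method proceeds to the next stage or, if $j=J$, outputs $g_{J+1}$.

All these algorithms are correct on $S$. Fix a target $y$. Let $i$ be the last completed stage for which $\rho(g_i,y)\le m_i$. Such a stage exists, because $m_0>2L$ makes stage 0 one of them.

We claim that
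$$\rho(\mu(S),y)\ge m_{i+1}/8\quad\text{if }i<J.\tag{5}$$
If the method stops at stage $i+1$ by rule 1, this follows from $y\in V(S)$. If it stops there by rule 2, it follows from Lemma 4.

Suppose that stage $i+1$ is completed. Then $\rho(g_{i+1},y)>m_{i+1}$ by the choice of $i$. The completed stages from $i+1$ on move the algorithm by a total distance less than
$$\tfrac12\sum_{j\ge i+1}m_j\le0.51\,m_{i+1}.$$
A stop by rule 2 at a stage $j\ge i+2$ moves it by at most $49hm_j\le m_{i+1}/4$. Here we used Lemma 3(a) and $m_{i+1}\ge200h\,m_{i+2}$. The output therefore makes at least $0.24\,m_{i+1}$ errors. This proves (5).

Consequently, an output with at most $m$ errors has
$$m_i\le M:=\max\{64m^2,\,200h\}\le(8m+15h)^2 .$$

We count the outputs for a given $i$. Let $g_{i+1},\dots,g_n$ be all the algorithms computed by rule 2 from stage $i$ on. This sequence determines the output. It is $\omega(g_{n-1},g_n)$ if $n\ge i+2$ and $\rho(g_{n-1},g_n)\ge m_{n-1}/2$, and it is $g_n$ otherwise.

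By Lemma 3(c), the term $g_{i+1}$ has at most $K(m_i)$ values. By Lemma 3(b), after each term $g_j$ with $j\le J$, the sequence either ends or has at most $K(m_j)$ continuations. Since $m_j\ge200$, the number of sequences is at most
$$\prod_{j=i}^J\bigl(1+K(m_j)\bigr)\le\prod_{j=i}^Jm_j^{8h}\le m_i^{16h}.$$
Summing over the indices with $m_i\le M$ gives $\Delta_m\le2M^{16h}\le(8m+15h)^{33h}$. ∎

Three features of Theorem 1 are necessary: the exponent proportional to $h$, the grouping by the number of errors, and the use of algorithms outside $A$.

**Theorem 2.** (a) *Let $h\ge2$, and let $q\ge h$ be a prime. There is a family of VC-dimension at most $h$ on $L=q^2$ objects such that every correct method has, for some target,*
$$\Delta_{2q}(\mu,y)\ge4^{-h}\binom q{h-1}.$$

(b) *For every $L\ge2$, there is a family of VC-dimension one such that every correct method with values in the family has $\Delta_2(\mu,y)\ge(L-1)/2$ for some target.*

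**Proof.** (a) Identify an algorithm with the set on which it equals one. Let $X^L=\mathbb F_q^2$, and let $A$ consist of the graphs of polynomials of degree less than $h$. Any $h$ points of a graph determine it, so the VC-dimension is at most $h$.

Call two graphs adjacent if they have exactly $h-1$ common points. Their difference is then determined by its roots and a nonzero coefficient. Each graph therefore has $(q-1)\binom q{h-1}$ neighbors.

For an adjacent pair $a,b$, take $S=X^L\setminus D(a,b)$. Both targets give the same output $g$, and $a\cap b\subseteq g\subseteq a\cup b$. Thus, $g$ is within distance $2q$ of both. Name the graphs so that $|g\setminus a|\ge|g\setminus b|$, and charge the pair to $(a,g)$.

If $|g\setminus a|\ge h$, then $(a,g)$ determines $b$. Otherwise, $|g\cap a|=h-1+|g\setminus b|\le2h-2$, and $b$ is determined by a subset of $g\cap a$ and a nonzero coefficient. In either case, at most $4^{h-1}(q-1)$ pairs are charged to $(a,g)$. Hence
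$$4^{h-1}(q-1)\sum_{a\in A}\Delta_{2q}(\mu,a)\ge\frac{|A|}2(q-1)\binom q{h-1},$$
which proves (a).

(b) Let $A$ consist of the one-element sets. If $S$ omits just two objects and has only zero outputs, the method must choose one of these two objects. It makes two errors when the other is the target. Averaging over the $\binom L2$ pairs proves (b). ∎

Corollary 2 leaves a factor $\ln(2h)$. Moreover, for $k\gg l$, the typical number of errors is itself large, so the polynomial in (3) is costly. Both losses can be removed by a second method. For it, we count large sets that $S$ must miss, instead of counting outputs.

**Definition 4.** Let $t\le l\le L$. A scheme has *length $l$ and strength $t$* if $S$ contains all terms of a random sequence $\xi_1,\dots,\xi_l$ in which any $t$ terms are distributed as in uniform sampling from $X^L$. The sampling may be either with or without replacement. Further objects may be added to $S$ in any way.

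Examples are $t$-wise independent uniform samples and designs of strength $t$. A design is a list of subsets of length $l$ such that every $t$ objects lie together in the same number of them. One chooses a member of the list at random and orders it at random. Complete cross-validation has every strength up to $l$.

**Theorem 3.** *For every $X^L$ and every family $A$ of VC-dimension at most $h$, there is a correct transductive method $\mu'$ with values in $A$ that has the following properties for all $y\in A$.*

(a) *For every partition scheme and every $m\in\{h,2h,4h,\dots\}$,*
$$Q_m(\mu',y)\le\sum_{j\ge0}\Bigl(\frac{C2^jm}{h}\Bigr)^h\,\Gamma(2^{j-1}m).$$

(b) *For every scheme of length $l$ and even strength $t\ge4h$, and every $m>0$,*
$$Q_m(\mu',y)\le\Bigl(\frac{CtL}{lm}\Bigr)^{t/4}.$$

The proof uses Hanneke's theorem [5, Theorem 2 and its proof]. There is a deterministic rule which, given $s$ independent objects labeled by any $a\in A$, returns an algorithm $\hat a$ with the following property. For every $\eta\in(0,1)$, with probability at least $1-\eta$, its probability of error is at most $1800(h+\ln(18/\eta))/(s+1)$. We apply this only to auxiliary samples, not to $S$.

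**Proof.** Put $\eta=e^{-5h}/4$ and $C_1=2\cdot10^4$. For each $n\in\{h,2h,4h,\dots\}$ with $n\le L$, we define random sets $W_n(a)$, $a\in A$, of size at most $C_1n$.

If $4n>L$, put $W_n(a)=X^L$. Otherwise, draw $s=\lceil hL/n\rceil$ independent uniform objects, the same for all $a$. Put $W_n(a)=D(a,\hat a)$ if this set has at most $C_1n$ elements, and let it be empty otherwise. By Hanneke's theorem, the second case has probability at most $\eta$.

Let $a,b\in A$ and $n\le\rho(a,b)<2n$. If $4n\le L$, the auxiliary sample misses $D(a,b)$ with probability at least
$$(1-2n/L)^s\ge e^{-4ns/L}\ge e^{-5h}=4\eta,$$
and then $\hat a=\hat b$. In both cases, $D(a,b)\subseteq W_n(a)\cup W_n(b)$ with probability at least $2\eta$. So one member of the pair, say $a$, satisfies
$$\mathrm P\{|D(a,b)\cap W_n(a)|\ge n/2\}\ge\eta.\tag{6}$$
Fix such a member and call it the *owner* of the pair.

For $a\in V(S)$, let $r(a)$ be the largest distance $\rho(a,b)$ over the pairs in $V(S)$ that $a$ owns, or zero if there are none. The method outputs the first $a\in V(S)$ that minimizes $r(a)$.

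Suppose that it makes at least $m$ errors, where $m\in\{h,2h,\dots\}$. The pair formed by $y$ and the output has an owner. Whichever of the two it is, minimality gives $r(y)\ge m$. Thus, for some $n=2^jm$, the set $S$ misses $D(y,b)$ for a pair owned by $y$ with $n\le\rho(y,b)<2n$.

Take $W=W_n(y)$ independent of $S$. Let $\mathcal E$ consist of those sets $D(y,b)\cap W$, $b\in A$, that have at least $n/2$ elements. Let $p_n$ be the probability that $S$ misses a member of $\mathcal E$, and put $p_n=0$ for $n>L$. By (6),
$$Q_m(\mu',y)\le\eta^{-1}\sum_{j\ge0}p_{2^jm}.\tag{7}$$
Since $p_n\le\Phi(C_1n)\Gamma(n/2)$, part (a) follows.

For (b), put $R=nl/L$ and assume that $R\ge8t$. Condition on $W$; we may suppose that $\mathcal E$ is nonempty. Independently of $S$, draw a sequence $T$ of $\lceil R\rceil$ independent uniform objects of $W$. Group the members of $\mathcal E$ by their restrictions to $T$, and choose one representative from each group. There are at most $\Phi(2R)$ of them.

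The number $N$ of terms $\xi_i$ in a representative has mean $\lambda\ge R/2$. Its first $t$ moments are those of a binomial or hypergeometric variable. Bernstein's inequality and Hoeffding's comparison of these distributions [15] give $\mathrm E(N-\lambda)^t\le(Ct\lambda)^{t/2}$. Hence, with probability at least $1-\Phi(2R)(Ct/R)^{t/2}$, every representative contains at least $R/4$ terms.

Call a sequence of $t$ objects *exceptional* if it lies in $E'\setminus E$ for some $E,E'\in\mathcal E$ that agree on $T$. Append $t$ independent uniform objects of $W$ to $T$. The sets $E'\setminus E$ pick out at most $\Phi(2R)^2$ subsets of the $\lceil R\rceil+t$ positions. The appended sequence is exceptional only if its positions form exactly one of these subsets. By symmetry, this has probability at most
$$\Phi(2R)^2\Big/\binom{\lceil R\rceil+t}{t}\le\theta:=\Phi(2R)^2(t/R)^t .$$

A fixed sequence of $t$ objects occurs as $(\xi_{i_1},\dots,\xi_{i_t})$, with distinct indices, at most $(l/L)^t$ times on average. So the expected number of index tuples giving exceptional sequences is at most $\theta|W|^t(l/L)^t\le\theta(C_1R)^t$. If $S$ misses $E$ and the representative of $E$ contains at least $R/4$ terms, this number is at least $(R/4-t)^t\ge(R/8)^t$.

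Since $h\le t/4$, we have $\Phi(2R)\le(8eR/t)^{t/4}$. Markov's inequality now gives
$$p_n\le\Phi(2R)(Ct/R)^{t/2}+(8C_1)^t\theta\le(Ct/R)^{t/4}.$$
For $R<8t$, the last bound is trivial once $C\ge8$. Substituting it into (7) and summing the geometric series proves (b) for $m\in\{h,2h,\dots\}$. For other $m\ge h$, round down to this sequence. For $m<h$, the bound is trivial. ∎

**Corollary 3.** *Let $y\in A$, and let the training sets form a design of strength $8h$ and length $l\le L/2$. Then the average frequency of errors of $\mu'$ on the testing sets is at most $Ch/l$. For every such design, there is a family of VC-dimension $h$ on which every method has average frequency at least $h/(16l)$ for some target.*

**Proof.** Integrating the bound of Theorem 3(b), truncated at one, gives $\mathrm E\rho(\mu'(S),y)\le ChL/l$. It remains to divide by $k\ge L/2$.

For the lower bound, take $h$ disjoint blocks of $s=\lfloor L/(2l)\rfloor\ge L/(4l)$ objects. Let the family consist of all algorithms that are constant on each block and zero elsewhere. The training set misses a given block with probability at least $1-sl/L\ge1/2$. For a uniformly random target, any method makes $s/2$ errors on a missed block on average. The expected total is therefore at least $hs/4\ge hL/(16l)$. ∎

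Both methods use the unlabeled set $X^L$ and the assumption $y\in A$, and neither is claimed to be computationally efficient. We have not determined whether (2) can hold for a method that does not see the testing objects, or whether its value $h^{O(h)}$ at $m\le h$ can be lowered to $2^{O(h)}$.
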